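# Quasi-Polynomial Upper and Lower Bounds for Emission Management with Additive Emissions

Claude

*Autonomous unpublished manuscript*

**A sensor network must decide which platform radiates without knowing how much of its past emission the enemy has registered. Krishnamurthy solved this partially observed Markov decision process (POMDP) by Gittins indices when each platform has its own emission level, frozen while it is passive. We bound the complexity of the problem without that bandit structure. We retain the additive emission model: levels are sums of increments whose law depends only on the action, and each threat report is a noisy function of the latest increment. The reward is any $[0,1]$-valued function of the action and of a fixed number of such levels. Let $n$ bound the numbers of level values, actions and report symbols, and the effective horizon. For fixed $\epsilon$, a policy within $\epsilon$ of the optimal normalized discounted reward can be computed in time $\exp(O(\log^6 n))$, although the filter need never forget. If the expected number of intercepts per effective horizon is bounded, time $n^{O(\log n)}$ and $O(\log^2 n)$ bits of working memory suffice. In that regime, for small fixed $\epsilon$, the memory bound is optimal up to a constant factor. Under the exponential time hypothesis, the exponent of the time needed to approximate the optimal reward is optimal up to a power of $\log\log n$.**

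## I. INTRODUCTION

An active sensor reveals a little about its network whenever it radiates. Emission control (EMCON) weighs this exposure against the value of the measurements. The accumulated exposure, called the emission level impact (ELI), is hidden from the sensor manager and must be inferred from the enemy's reactions.

Krishnamurthy [1] formulated EMCON as a POMDP and made three structural assumptions. Every platform has a separate ELI, this ELI moves only when that platform radiates, and costs add over platforms. The problem is then a multi-armed bandit, solved by Gittins indices [2]. The indices are computed by value iteration, which is exponential in the worst case, or by Lovejoy's approximation [3]. General POMDPs are PSPACE-hard [4], and the conclusion of [1] suggests that bandit structure is indispensable at scale.

The model of [1] has another feature, which its algorithms do not use. In its equations (1) and (5), the ELI is a running sum and the threat report measures the *increment* of that sum. We address the following question: how far can this feature alone reduce the complexity of EMCON, when platforms contribute to shared exposure levels and no index rule is available?

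Our results, and their relation to earlier work, are as follows.

1) Section II defines the additive model. Existing quasi-polynomial POMDP algorithms require that observations distinguish beliefs [5] or permit the state to be decoded [6]. Neither holds here, since an error in the initial ELI is never corrected. Planning is also efficient when the reachable beliefs have a small cover [7]. For sums of independent integers, the covers of [8] are quasi-polynomial when the increments have bounded range. We allow polynomial range, and the covers can then be exponential (Section VC). Simulation schemes for optimal stopping [9] do not address a choice among many actions.

2) Section III proves the main estimate. Replace every factor of a convolution by $K$ samples. The mean square error, tested against translates of the reward, is at most a polylogarithmic factor divided by $K$. This holds for any number of factors, even if each is chosen after seeing the earlier samples. The proof combines sampling of convolutions in $\ell_q$, as in [10], a martingale inequality with predictable contractions, as in [11], and an entropy bound on the distance between translates, as in [12]. Length-independent error accounting also occurs for regular branching programs [13].

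3) Section IV turns the estimate into a quasi-polynomial algorithm for any fixed number of additive levels (Theorem 1). It uses merge-and-reduce [14], whose robustness to adaptive inputs was studied in other settings in [15]. To our knowledge, the bounds previously available for this class were exponential. When intercepts are rare, the time drops to $n^{O(\log n)}$ (Theorem 2).

4) Section V shows that Theorem 2 is essentially optimal at small fixed accuracy. The memory bound is unconditional (Theorem 3) and also limits Lovejoy's approximation. Its proof is a Fourier argument in the spirit of [16]. The time bound (Theorem 4) rests on the hardness of free games [17]. Both concern the problem with a shared ELI, not the bandit of [1].

## II. EMCON PROBLEM WITH ADDITIVE EMISSIONS

The following symbols are used throughout.

- $u_k\in\{1,\dots,P\}$ is the action at epoch $k$: a platform, a group of platforms, or a sensor mode.
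- $s_k\in\mathbb Z^r$ is the vector of ELIs, and $e_k$ is its increment.
- $y_k\in\{1,\dots,M\}$ is the threat report.
- $x_k$ is the information state.
- $\beta\in(0,1)$ is the discount factor, and $\epsilon\in(0,1/2]$ is the accuracy.

### A. Emission Levels and Threat Reports

The initial ELI has a known law $x_0$ on $\{0,\dots,N\}^r$, and

$$s_{k+1}=s_k+e_{k+1}.\tag{1}$$

Given the entire past and $u_k=u$, the pair $(e_{k+1},y_{k+1})$ has a known law $Q_u$ on $\{-N,\dots,N\}^r\times\{1,\dots,M\}$.

This is the model (1), (5) of [1] with trend and noise independent over time. It excludes the level-dependent reports allowed by (6), (7) of [1]; Section VD shows why. On the other hand, an action may change every coordinate. For example, the coordinates may be the total emission registered by $r$ enemy receivers from arbitrarily many platforms. They may also be the ELIs of $r$ platforms that drift while passive.

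### B. Discounted Reward

The reward $R(s,u)\in[0,1]$ is an arbitrary table on $\{0,\dots,N\}^r\times\{1,\dots,P\}$. It is extended to $\mathbb Z^r$ by clipping each coordinate of $s$. Clipping does not affect (1). For nonnegative increments it amounts to an absorbing top level.

A policy $\mu$ chooses $u_k$ from $y_1,\dots,y_k$ and an independent random seed. Put

$$J_\mu=(1-\beta)\,\mathbf E\sum_{k\ge0}\beta^kR(s_k,u_k),\qquad J^*=\sup_\mu J_\mu .$$

We call $\mu$ $\epsilon$-optimal if $J_\mu\ge J^*-\epsilon$. The problem size is

$$n=\max\{3,N,P,M,(1-\beta)^{-1},\epsilon^{-1}\}.$$

Running times omit a factor polynomial in the bit length of the rational input.

### C. Information State Formulation

Let $T=\lceil(1-\beta)^{-1}\ln(2/\epsilon)\rceil$, so that $\beta^T\le\epsilon/2$. Before epoch $T$, each coordinate of the ELI lies in $[-TN,(T+1)N]$. We may therefore work in the finite group

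$$G=(\mathbb Z/N'\mathbb Z)^r,\qquad N'=(2T+1)N+1,$$

defining $R$ through the representatives in that interval. Note that $\ln|G|=O(r\log n)$.

Let $p_t=Q_{u_{t-1}}(\cdot\mid y_t)$ be the conditional law of the $t$th increment. The joint law of the process factors over epochs. Hence, given all reports, actions and random draws of the controller up to epoch $k$, the law of $s_k$ is the convolution

$$x_k=x_0*p_1*\cdots*p_k.\tag{2}$$

The law of the next report depends only on the action. Write $\langle a,R_u\rangle=\sum_sa(s)R(s,u)$.

**LEMMA 1** *Let $z_k$ be a summary in a finite set $\mathcal Z$, with $z_0$ fixed and $z_{k+1}$ drawn from a known law depending on $(k,z_k,u_k,y_{k+1})$. Let $\hat x_k$ be a function of $(k,z_k)$. Suppose every policy, including those that use $z_0,\dots,z_k$, satisfies*

$$(1-\beta)\sum_{k<T}\beta^k\,\mathbf E\max_u|\langle\hat x_k-x_k,R_u\rangle|\le\epsilon/4.\tag{3}$$

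*Then dynamic programming on $\{0,\dots,T-1\}\times\mathcal Z$ yields an $\epsilon$-optimal policy and an estimate of $J^*$ within $\epsilon$.*

PROOF The pair $(k,z_k)$ is the state of a fully observed decision process, in which reports serve only as transition noise. Give this process the reward $\langle\hat x_k,R_{u_k}\rangle$ for $k<T$, and let $\hat J_\mu$ be its normalized discounted value. By (2) and (3),

$$-\epsilon/4\le J_\mu-\hat J_\mu\le3\epsilon/4$$

for every policy. Dynamic programming maximizes $\hat J_\mu$ over all these policies. Both claims follow. ∎

## III. SAMPLING THE INFORMATION STATE

### A. The Bandit Case

For the bandit of [1], an elementary argument already removes the exponential cost.

**PROPOSITION 1** *Suppose each of $P$ independent platforms has its own scalar ELI, which follows the additive model when active and is frozen otherwise. Suppose the reward is a function $R_p\in[0,1]$ of the clipped ELI of the active platform $p$. Then an $\epsilon$-optimal index policy is computable in time $n^{O(\epsilon^{-2}\log n)}$.*

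PROOF Generate each platform's increments and reports in advance, indexed by its number $j$ of activations. Attach $K=\lceil8\epsilon^{-2}\ln(2PT)\rceil$ particles to each platform. Start them independently from its prior, and move them by independent draws from the conditional law of each increment given its report.

Given the reports, the particles are independent samples from the information state. Let $\zeta_{p,j}$ be the error of their average of $R_p$. Hoeffding's lemma gives

$$\mathbf E\max_{p,\,j<T}|\zeta_{p,j}|\le\sqrt{\ln(2PT)/(2K)}\le\epsilon/4.$$

The particles and the count $j$ form an observed chain with $n^{O(K)}$ states. Pay this chain the particle average while $j<T$, and make $j=T$ absorbing with zero reward. For every policy, the true value minus this surrogate value lies in $[-\epsilon/4,3\epsilon/4]$. The Gittins policy of the surrogate is therefore $\epsilon$-optimal. It is computable in time polynomial in the number of states [2]. ∎

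The proof uses the fact that only $PT$ sample averages can arise. With a shared ELI there are $P^T$ action sequences, and a planner who sees the samples may steer toward their errors. The rest of this section controls that effect.

### B. A Seminorm Adapted to the Reward

Let $D=|G|P$ and $q=2\ln D\ge2$. For a signed measure $a$ on $G$, define

$$\|a\|=\Big(\frac1D\sum_{g\in G}\sum_{u=1}^P\Big|\sum_sa(s)R(s+g,u)\Big|^q\Big)^{1/q}.$$

For probability measures $p,b,b'$,

$$\max_u|\langle a,R_u\rangle|\le\sqrt e\,\|a\|,\qquad \|a*p\|\le\|a\|,\qquad \|b-b'\|\le d(b,b'),\tag{4}$$

where $d$ is total variation distance. The first inequality uses $D^{1/q}=\sqrt e$. For the second, convolution with a point mass permutes the index $g$, and the seminorm is convex. The third uses $0\le R\le1$.

For $q\ge2$, the function $\phi(v)=\|v\|_q^2$ satisfies

$$\phi(v+w)\le\phi(v)+\nabla\phi(v)\cdot w+(q-1)\phi(w);$$

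see [18]. Applying this successively to independent mean-zero random measures $\xi_1,\dots,\xi_K$ gives

$$\mathbf E\Big\|a+\sum_j\xi_j\Big\|^2\le\|a\|^2+q\sum_j\mathbf E\|\xi_j\|^2.\tag{5}$$

### C. Adaptive Sampling of a Convolution

**LEMMA 2** *Let $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$ be a filtration, and let $\nu_t$ be an $\mathcal F_t$-measurable probability measure on $G$. Let $\hat\nu_t$ be the empirical measure of $K\ge2$ draws that are independent with law $\nu_t$ given $\mathcal F_t$, and are $\mathcal F_{t+1}$-measurable. Then for every $m$,*

$$\mathbf E\|x_0*\hat\nu_1*\cdots*\hat\nu_m-x_0*\nu_1*\cdots*\nu_m\|^2\le\frac{2q\ln|G|}{K}.$$

REMARK The bound does not depend on $m$. A factor can cause a large sampling error only if it raises the entropy of the sampled convolution, and that entropy cannot exceed $\ln|G|$.

PROOF Let $B_t$ and $\hat B_t$ be the exact and sampled convolutions through factor $t$, and let $\Delta_t=\hat B_t-B_t$. Condition on $\mathcal F_t$. Write $b=\hat B_{t-1}$, $b_g=b*\delta_g$, and let $X_1,\dots,X_K$ be the new draws. Then

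$$\Delta_t=\Delta_{t-1}*\nu_t+\frac1K\sum_j(b_{X_j}-b*\nu_t).$$

The first term is fixed under the conditioning. The summands are independent and have mean zero. By (4), (5) and convexity of $d^2$,

$$\mathbf E[\|\Delta_t\|^2\mid\mathcal F_t]\le\|\Delta_{t-1}\|^2+\frac qK\,\mathbf E[d(b_{X_1},b_{X_2})^2\mid\mathcal F_t].\tag{6}$$

Let $H$ denote entropy in nats. Every $b_g$ has entropy $H(b)$, and $\hat B_t=K^{-1}\sum_jb_{X_j}$. Pinsker's inequality therefore gives

$$H(\hat B_t)-H(\hat B_{t-1})=\frac1K\sum_j\mathrm{KL}(b_{X_j}\,\|\,\hat B_t)\ge\frac2K\sum_jd(b_{X_j},\hat B_t)^2.$$

Also

$$d(b_{X_1},b_{X_2})^2\le2d(b_{X_1},\hat B_t)^2+2d(b_{X_2},\hat B_t)^2.$$

By exchangeability of the draws,

$$\mathbf E[d(b_{X_1},b_{X_2})^2\mid\mathcal F_t]\le2\,\mathbf E[H(\hat B_t)-H(\hat B_{t-1})\mid\mathcal F_t].$$

Substitute this in (6), take expectations and sum over $t$. The entropies telescope, and they lie in $[0,\ln|G|]$. ∎

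## IV. QUASI-POLYNOMIAL EMCON ALGORITHMS

### A. General Additive Emissions

Lemma 2 keeps one list of samples per factor, which is too many to store. We therefore merge the lists along a binary tree. Put

$$L=\lceil\log_2T\rceil,\qquad K=\lceil64e\,\epsilon^{-2}L^2\ln D\,\ln|G|\rceil.$$

The summary has slots $0,\dots,L-1$, initially empty. An occupied slot holds a list of $K$ elements of $G$, which we identify with its empirical measure. The estimate $\hat x_k$ is $x_0$ convolved with the stored lists, oldest first.

**ALGORITHM 1** *EMCON with a Sampled Information State*

*Off-line:* Solve the decision process of Lemma 1 for the summary just described, with the update below.

*Real time:* At epoch $k<T$, take the action tabulated for $(k,z_k)$. If $k+1<T$, receive $y_{k+1}$, set $\nu=p_{k+1}$ and $l=0$, and proceed as follows.

*Step 1* Draw $K$ independent samples from $\nu$, forming a list $\hat\nu$.

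*Step 2* If slot $l$ is empty, store $\hat\nu$ there and end the update.

*Step 3* Otherwise remove the list $\hat\nu'$ from slot $l$. Set $\nu=\hat\nu'*\hat\nu$, increase $l$ by one, and return to Step 1.

From epoch $T$ on, use any action.

**THEOREM 1** *For the additive model of Section II, Algorithm 1 is $\epsilon$-optimal and estimates $J^*$ within $\epsilon$. Its off-line computation is deterministic and takes time*

$$\exp\big(O(r^3\epsilon^{-2}\log^6n)\big).$$

*Apart from its read-only table, the controller uses $O(r^3\epsilon^{-2}\log^6n)$ bits of memory.*

REMARK No mixing, observability or smoothness of the reward is assumed. The proof never exchanges the order of two factors. It therefore applies to a walk on any finite group $G$, observed through its increments, with time $M\exp(O(\epsilon^{-2}L^3\log^2|G|\log D))$.

PROOF Fix any policy that may use the summaries. Let $\nu_{l,j}$ be the $j$th measure sampled at level $l$, and let $\hat\nu_{l,j}$ be the resulting list. Then

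$$\nu_{0,j}=p_j,\qquad \nu_{l+1,j}=\hat\nu_{l,2j-1}*\hat\nu_{l,2j}.$$

Fix $k<T$ and put $k_l=\lfloor k/2^l\rfloor$. By epoch $k$, exactly $k_l$ lists have been drawn at level $l$. Slot $l$ is occupied exactly when $k_l$ is odd, and it then holds $\hat\nu_{l,k_l}$. Define

$$A_l=x_0*\nu_{l,1}*\cdots*\nu_{l,k_l},\qquad \hat A_l=x_0*\hat\nu_{l,1}*\cdots*\hat\nu_{l,k_l}.$$

Let $\tau_l$ be the convolution, oldest first, of the lists stored in slots below $l$. Pairing consecutive factors shows that

$$\hat A_l*\tau_l=A_{l+1}*\tau_{l+1}.$$

Moreover $A_0*\tau_0=x_k$. Since $k_L=0$, we also have $A_L*\tau_L=\hat x_k$. Hence

$$\hat x_k-x_k=\sum_{l=0}^{L-1}(\hat A_l-A_l)*\tau_l.\tag{7}$$

By (4), each $\tau_l$ can be dropped from the corresponding seminorm. This holds on every sample path, so its dependence on earlier draws is harmless.

For each $l$, apply Lemma 2 with $\mathcal F_j$ equal to everything generated before the draws for $\hat\nu_{l,j}$. Together with (4) and (7), this gives

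$$\mathbf E\max_u|\langle\hat x_k-x_k,R_u\rangle|\le L\sqrt{\frac{4e\ln D\,\ln|G|}{K}}\le\frac\epsilon4.$$

Thus Lemma 1 applies.

At each epoch there are at most $|G|^{KL}$ summaries. For each action and report, an update has at most $|G|^{KL}$ outcomes, whose probabilities are explicit products. Dynamic programming takes $TPM|G|^{O(KL)}$ operations, on rationals whose length is polynomial in $T$, $K$ and the input length. Finally, $KL\ln|G|=O(r^3\epsilon^{-2}\log^6n)$. ∎

### B. Rare Intercepts

Low probability of intercept sensors suggest a natural special case. Say that the model has *intercept rate at most $\kappa$* if each action $u$ has a nominal increment $a_u$ with

$$Q_u(e\ne a_u)\le\kappa(1-\beta).\tag{8}$$

Thus at most $\kappa$ departures from nominal are expected per effective horizon. Reports may still be informative at every epoch.

**THEOREM 2** *Under (8), Theorem 1 holds for a simpler algorithm, with $r^3\epsilon^{-2}\log^6n$ replaced by $(1+\kappa)r^2\epsilon^{-2}\log^2n$ in both bounds.*

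PROOF Let $K=\lceil64e(1+\kappa)\epsilon^{-2}\ln D\rceil$. Keep $K$ particles $S^j_k\in G$, started at zero and moved by independent draws $X_j$ from $p_k$. Put $\hat x_k=x_0*K^{-1}\sum_j\delta_{S^j_k}$ and $\Delta_k=\hat x_k-x_k$. Then

$$\Delta_k=\Delta_{k-1}*p_k+\frac1K\sum_jx_0*\delta_{S^j_{k-1}}*(\delta_{X_j}-p_k).$$

For any $a\in G$ and $X\sim p$,

$$\mathbf E\,d(\delta_X,p)^2=\sum_gp(g)(1-p(g))^2\le2(1-p(a)).$$

Take $a=a_{u_{k-1}}$ and average over the report. By (4), (5) and (8),

$$\mathbf E\|\Delta_k\|^2\le2q\kappa(1-\beta)k/K.$$

Since $\sum_k(1-\beta)^2k\beta^k\le1$, the Cauchy–Schwarz inequality bounds the left side of (3) by $\sqrt{4e\kappa\ln D/K}\le\epsilon/4$. Apply Lemma 1 with $|G|^K$ summaries. ∎

## V. LOWER BOUNDS

### A. A Common Construction

The instances in Sections VB and VC have one ELI, nonnegative increments and intercept rate at most one.

Fix integers $h\ge2$ and $C\ge1$. Put

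$$\beta=1-1/h,\qquad Z=6hC+1,\qquad N=3hZ^2,\qquad s_0=0.$$

Every action adds $Z^2$ to the ELI. There are three kinds of platform.

1) A platform of the *first kind* is intercepted with probability $1/h$. It then adds a further $C+i$, for a code $i\in\{1,\dots,C\}$.

2) A platform of the *second kind* is intercepted with probability $1/h$. It then adds a further $(C+j)Z$, for a code $j\in\{1,\dots,C\}$.

3) A *silent* platform adds nothing further.

For $k<3h$ we can write $s_k=kZ^2+s''Z+s'$ with $0\le s',s''<Z$. In particular, the ELI determines $k$.

Divide these epochs into three phases of length $h$. For each $k$, fix a nonempty set $U_k$ of *scheduled* platforms. They are of the first kind, of the second kind, and silent in the three respective phases.

Given a function $\Phi$ with values in $[0,1]$, define the reward as follows. It is zero if $s\ge N$ or $u\notin U_k$. Otherwise it is $2/3$, plus a bonus $\Phi(s'-C,s''-C,u)/3$ if $k\ge2h$ and $s',s''\in\{C+1,\dots,2C\}$.

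Say that a policy has *width at most $W$* if, for each seed, its actions from epoch $h$ on depend on $y_1,\dots,y_h$ only through a function with at most $W$ values. A controller with $B$ bits of working memory has width at most $2^B$, even if it also has a clock and arbitrary read-only tables.

**LEMMA 3** *Any policy can be replaced by one that always uses scheduled platforms before epoch $3h$, without lowering its value or raising its width. Such a policy has value*

$$J_\mu=\tfrac23(1-\beta^{3h})+\lambda\bar\Phi,\qquad \lambda=\tfrac13\beta^{4h-2}(1-\beta^h)>\tfrac1{500}.\tag{9}$$

*Here $\bar\Phi$ is the average of $\mathbf E[\Phi(i,j,u_k)\mid\mathcal E]$ over the third phase, with weights proportional to $\beta^k$. The event $\mathcal E$ is that each of the first two phases contains exactly one intercept, and $i,j$ are their codes.*

PROOF Let $\mu'$ run $\mu$ on a virtual system. When $\mu$ chooses a scheduled platform, $\mu'$ uses it and passes the outcome to the virtual system. Otherwise $\mu'$ uses a fixed member of $U_k$ and draws the virtual outcome from its own seed. The virtual system has the law induced by $\mu$, and the width does not increase.

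Let $\pi_k$ be the probability of an unscheduled choice at epoch $k$. Such a choice gives $\mu'$ an immediate advantage of at least $2/3$. It separates the two ELIs with conditional probability at most $2/h$. Separation costs $\mu'$ at most $1/3$ at each later epoch. Hence

$$J_{\mu'}-J_\mu\ge\sum_{k<3h}\pi_k\Big(\frac23(1-\beta)\beta^k-\frac2{3h}\beta^{k+1}\Big)\ge0.$$

Under $\mu'$, the first $2h$ intercept indicators are independent with mean $1/h$. So $\mathbf P(\mathcal E)=\beta^{2h-2}\ge e^{-2}$. The condition on $s',s''$ holds in the third phase exactly on $\mathcal E$. This gives the formula in (9). Since $\beta^h\in[1/4,1/e]$, we have $\beta^{2h}(1-\beta^h)\ge3/64$. Thus $\lambda\ge e^{-2}/64>1/500$. ∎

### B. Memory and Lovejoy's Approximation

**THEOREM 3** *For every $h\ge12$ there is an instance with $r=1$, nonnegative increments, intercept rate at most one and $n=2^{O(h)}$, in which every policy of width at most $2^{h^2/4}$ has $J_\mu<J^*-1/2500$.*

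REMARK Thus $\Omega(\log^2n)$ bits are necessary, matching Theorem 2.

The theorem also limits the representations used in [1]. Value iteration and Lovejoy's lower approximation express the value function as a maximum over a set $\Lambda$ of vectors, each dominated by the value vector of a continuation policy. Suppose the error is at most $1/2500$ on the information states reachable at epoch $h$. Act optimally until that epoch, and then follow the policy of the best vector. This policy has width at most $|\Lambda|$ and loses at most $1/2500$. Therefore $|\Lambda|\ge n^{\Omega(\log n)}$, however the grid is chosen.

PROOF Take $C=2^{4h}$, and encode the following binary vectors as codes.

There is one platform of the first kind. It reports a uniform vector $a=(a',a'')\in\mathbb F_2^{2h}\times\mathbb F_2^{2h}$. Its interception is independent of $a$ and is not reported. If it is intercepted, its code is $a$.

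There is one platform of the second kind. If intercepted, it has a uniform code $b\in\mathbb F_2^{2h}$, which it reports. Otherwise it reports a blank.

There is a silent platform, with blank reports, for every $v\in\mathbb F_2^{2h}$. All of these are scheduled in the third phase. Put

$$\Phi(a,b,v)=\mathbf 1\{a'\cdot b+a''\cdot v=0\},$$

and let $\Phi$ vanish on unused codes.

Let $a_1,\dots,a_h$ be the reports of the first phase. The vectors $a''_1,\dots,a''_h$ are linearly independent with probability at least $1-2^{-h}$. In that case an unrestricted policy can solve all $h$ equations $a_t'\cdot b+a_t''\cdot v=0$ for $v$. It achieves $\bar\Phi\ge1-2^{-h}$.

Now consider a policy of width $W\le2^{h^2/4}$. By Lemma 3, assume that it uses scheduled platforms. Fix its seed, and let $w=w(a_1,\dots,a_h)$ be the retained value.

Given $\mathcal E$, the two intercept times $t_1,t_2$, the code $b$, and the vectors $a_1,\dots,a_h$ are independent and uniform. The action at a third-phase epoch $k$ has the form $v(w,b,t_2,k)$. For each possible $w$, define

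$$f_w(a)=\mathbf E_{b,t_2,k}\,(-1)^{a'\cdot b+a''\cdot v(w,b,t_2,k)},$$

where $k$ has the weights of Lemma 3. Then

$$2\bar\Phi-1=\mathbf E\,\frac1h\sum_{t=1}^hf_w(a_t).\tag{10}$$

For fixed $w,t_2,k$, different values of $b$ give different characters of $a$. Orthogonality and Jensen's inequality yield $\mathbf E_af_w(a)^2\le2^{-2h}$. So the set $\{a:f_w(a)>1/4\}$ has density at most $16\cdot2^{-2h}$.

The probability that, for some $w$, at least $h/4$ of the $a_t$ lie in this set is at most

$$W\,2^h(16\cdot2^{-2h})^{h/4}\le2^{2h-h^2/4}\le2^{-12}.$$

Outside this event, the average in (10) is at most $1/2$. Therefore $\bar\Phi\le3/4+2^{-13}$ for every seed. The gap in $\bar\Phi$ exceeds $1/5$, and (9) completes the proof. ∎

### C. Running Time

A *free game* consists of question sets $X,Y$, answer sets $A,B$, and a table $V:X\times Y\times A\times B\to[0,1]$. Its size is $m=|X||Y||A||B|$. Its value is

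$$\omega=\max_{f:X\to A,\;g:Y\to B}\mathbf E_{x,y}V(x,y,f(x),g(y)),$$

where $x,y$ are independent and uniform.

The exponential time hypothesis (ETH) states that 3-SAT has no deterministic algorithm subexponential in the number of variables. Aaronson, Impagliazzo and Moshkovitz [17] proved that, under ETH, there are constants $\epsilon_1,c>0$ such that no deterministic algorithm approximates $\omega$ within $\epsilon_1$ in time $m^{o(\log m/(\log\log m)^c)}$.

**THEOREM 4** *Consider instances with $r=1$, nonnegative increments, intercept rate at most one and uninformative reports.*

1) *Under ETH, there are constants $\epsilon_0,c>0$ such that no deterministic algorithm approximates $J^*$ within $\epsilon_0$ in time $n^{o(\log n/(\log\log n)^c)}$.*

2) *Approximating $J^*$ to inverse-polynomial accuracy is NP-hard.*

PROOF Given a free game, replicate questions equally so that $|X|=|Y|=h\ge2$. This preserves the value, because replication only permits mixed strategies. Take $C=h\max(|A|,|B|)$.

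Create a platform of the first kind for each $(x,a)\in X\times A$, with that pair as its code. Create a platform of the second kind for each $(y,b)\in Y\times B$ in the same way. Add one silent platform. All reports are blank.

At the $x$th epoch of the first phase, schedule the platforms $(x,a)$, $a\in A$. Do likewise for $Y$ in the second phase. Let $\Phi$ equal $V$ on pairs of used codes, and zero elsewhere.

A deterministic policy using scheduled platforms is precisely a pair of answer functions. Given $\mathcal E$, the two intercepted questions are independent and uniform. By Lemma 3,

$$J^*=\tfrac23(1-\beta^{3h})+\lambda\omega.$$

The instance has size polynomial in $m$. Statement 1 follows with $\epsilon_0=\epsilon_1/500$.

For statement 2, take a graph on $h$ vertices. Ask each player for the color of a vertex, out of three colors. Accept if equal vertices receive equal colors and adjacent vertices receive different colors. Then $\omega=1$ if the graph is 3-colorable, and $\omega\le1-h^{-2}$ otherwise. Accuracy $1/(1000h^2)$ in $J^*$ distinguishes these cases. ∎

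REMARK In this construction, two answer functions that differ on a fraction $\delta$ of the questions give information states at epoch $h$ with total variation distance at least $\delta/e$. With two possible answers, there are thus $2^{\Omega(h)}$ reachable information states at constant distance from one another. Theorem 1 could not have been obtained from a small total variation cover.

### D. Level-Dependent Reports

A standard covering reduction shows that the assumption on reports cannot simply be dropped.

**PROPOSITION 2** *If reports may depend on the ELI itself, approximating $J^*$ within $1/50$ is NP-hard, even with $r=1$ and deterministic increments.*

PROOF Given $h$ and a family of subsets of $\{0,\dots,Z-1\}$, it is NP-hard to decide whether some $h$ subsets cover everything or every $h$ subsets cover at most a fraction $2/3$ [19]. We may assume $h\ge2$ and, by replicating elements, $Z\ge12$.

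Let $s_0$ be uniform on this universe. Let every action add $Z$, and put $\beta=1-1/h$. Each subset is an action. Before epoch $h$, it reports $s_0$ if it contains $s_0$. All other reports are blank. Each element is also an action, earning one during epochs $h,\dots,2h-1$ if it equals $s_0$. All other rewards are zero. These reports and rewards are functions of the ELI and the action.

In the first case, $J^*=\beta^h(1-\beta^h)$. In the second, the all-blank history of a deterministic policy fixes at most $h$ subsets and one guess per epoch. Hence $J^*\le(2/3+1/Z)\beta^h(1-\beta^h)$. The gap is at least $3/64>2/50$. ∎

## VI. CONCLUSION

For a fixed number of additive emission levels observed through their increments, EMCON can be solved to any fixed accuracy in quasi-polynomial time without bandit structure. When the intercept rate is bounded and the accuracy is a small constant, the worst-case working memory is $\Theta(\log^2n)$ bits. Under ETH, the corresponding running time exponent is $\log n$ up to a power of $\log\log n$.

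These are complexity bounds, and the tables they produce are too large for direct use. For unrestricted intercept rates, a gap remains between the upper bound $\exp(O(\log^6n))$ and the lower bounds of Section V. It is also open whether Theorem 1 extends to an ELI reflected at zero, or to the hidden Markov trend processes permitted in [1].
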